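# Uniform limit theory and simulation complexity for bagged filters

Claude

*Autonomous unpublished manuscript*

## Abstract

A bagged filter estimates the log likelihood of $U$ interacting units, observed at $N$ times, by giving local weights to $I$ independent Monte Carlo replicates. Ionides, Asfaw, Park and King proved a central limit theorem for fixed $U$ and $N$. Their variance bound is proportional to $Q^{4b}$, where $b$ is the neighborhood size and $Q$ bounds the measurement density, and they left uniformity in $U$ and $N$ open. We obtain bounds valid for all $I$, $U$ and $N$, with the optimal factor $Q^{2b}$. We show that their limit is not uniform, since it can require $I\gg UN$. We then introduce a Chebyshev bagged filter, which recombines the same replicates. Under mixing and nondegeneracy conditions it reaches the same Gaussian limit at the uniform rate $I^{-1/2}$, once $I$ is of order $Q^{2b}\log(UN)$. At every sufficiently fine accuracy, its simulation cost on a natural class of models is optimal among all plug-and-play algorithms, up to a factor of order $b^2$. Its localization bias is also optimal, up to a constant, among algorithms of subexponential cost.

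## 1 Introduction

Particle filters evaluate the likelihood of a partially observed Markov process at a cost that can grow exponentially with the number of interacting units. Localization is a standard response to this curse of dimensionality. For blocked particle methods, dimension-free bounds on local errors are available under conditions on the transition density (Rebeschini and van Handel, 2015; Finke and Singh, 2017; Ning and Ionides, 2023). The bagged filters of Ionides et al. (2023), referred to below as IAPK, localize only the weights. They are *plug-and-play*: the latent dynamics enter only through a simulator.

The main theorem of IAPK is a central limit theorem in the number of replicates, with bias and limiting variance polynomial in $U$ and $N$. It does not say how many replicates are needed before the limit is relevant. IAPK suggested that a Berry–Esseen argument should make the convergence uniform in $U$ and $N$. We know of no later work that settles this or improves their bounds.

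The obstacle is that every observation contributes a bias of order $1/I$, and these biases accumulate. The effect is familiar from simulated maximum likelihood, where leading-order corrections are known (Lee, 1995; Kristensen and Salanié, 2017). General debiasing theory for a smooth function of a mean gives normality when the effective dimension is small compared with the sample size (Chang and Kuchibhotla, 2026). Here we want the dimension to be exponential in the sample size.

Our approach combines polynomial approximation with moment-matching lower bounds. This method is due to Lepski et al. (1999), and was developed by Cai and Low (2011), Jiao et al. (2015) and Wu and Yang (2019). Closest to our setting is the work of Tian et al. (2017) and Vinayak et al. (2019) on populations of independent binomial parameters. We handle dependence between units by the tensorization theorem of Witsenhausen (1975), and normal approximation by an inequality of Chen and Shao (2007).

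We begin in Sec. 2 with the unadapted bagged filter (UBF), for which Theorem 1 strengthens the theorem of IAPK. Sec. 3 constructs the Chebyshev bagged filter (CBF). Theorem 2 shows that CBF has a uniform central limit theorem with logarithmically many replicates. It also shows that a Monte Carlo error of $\delta$ per observation needs at most a constant multiple of

$$
\Psi(\delta,m)=Q^{b}\log\frac1\delta+\frac{Q^{2b}\log^2(1/\delta)}{1+\log m}+\frac{Q^{2b}}{m\delta^2} \tag{1}
$$

replicates, where $m$ is an effective number of independent observations. At fixed accuracy, this requirement falls from order $Q^{2b}$ to order $Q^b$ as $m$ grows. The examples in Sec. 4 show that all three terms of (1) are necessary and that the limit theorem of IAPK is not uniform. Detailed proofs are in the supplement, Secs. S1–S3.

## 2 The unadapted bagged filter (UBF)

Let $\{\boldsymbol X_n=X_{1:U,n},\ n\in0{:}N\}$ be a latent Markov process. We call $v=(u,n)\in1{:}U\times1{:}N$ a *site*, and write $M=UN$ for the number of sites. Given the latent process, the observations $Y_v$ are independent, and the law of $Y_v$ depends only on $X_v$. The data $y^*$ are fixed, and $\ell=\log f_Y(y^*)$ is the log likelihood.

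Order the sites by time and then by unit, and let $A_v$ be the set of sites preceding $v$. Each site has a neighborhood $B_v\subset A_v$, and $B_v^+=B_v\cup\{v\}$.

> **UBF. Unadapted bagged filter (IAPK).**
>
> **input:** simulator, measurement density, data, neighborhoods, number of replicates $I$
>
> **algorithm:** for all $v$ and all $i\in1{:}I$,
> - draw independent latent trajectories $\boldsymbol X_{0:N,i}$
> - set $w_{v,i}=f_{Y_v|X_v}(y_v^*\mid X_{v,i})$
> - set $W_{v,i}=\prod_{v'\in B_v}w_{v',i}$ and $W^+_{v,i}=w_{v,i}W_{v,i}$
>
> **output:** $\ell^{\rm MC}=\sum_v\big(\log\sum_iW^+_{v,i}-\log\sum_iW_{v,i}\big)$

We drop the index $i$ for a generic replicate. As $I\to\infty$, the output converges to the localized log likelihood

$$
\ell^B=\sum_v\log\frac{\mathbb EW_v^+}{\mathbb EW_v}=\sum_v\log f_{Y_v|Y_{B_v}}(y_v^*\mid y^*_{B_v}). \tag{2}
$$

### 2.1 UBF theory

The first four assumptions are those of IAPK, with strict inequalities relaxed to weak ones.

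**Assumption A1.** For every site $v$, every function $|h|\le1$ and every $x$,

$$
\Big|\mathbb E\big[h(X_v)\mid Y_{B_v}=y^*_{B_v},\,X_{A_v\setminus B_v}=x\big]-\mathbb E\big[h(X_v)\mid Y_{B_v}=y^*_{B_v}\big]\Big|\le\epsilon_{\rm A1}.
$$

**Assumption A2.** Every site has $|B_v^+|\le b$.

**Assumption A3.** For some $Q>1$, all $v$ and all $x$, we have $Q^{-1}\le f_{Y_v|X_v}(y_v^*\mid x)\le Q$.

**Assumption A4.** Each $v$ has a set $C_v$ of at most $c\le M$ sites such that, for $v'\notin C_v$, the sets $B_v^+$ and $B_{v'}^+$ are disjoint and

$$
\big|f_{X_{B^+_{v'}}|X_{B_v^+}}-f_{X_{B^+_{v'}}}\big|\le\epsilon_{\rm A4}\,f_{X_{B^+_{v'}}}.
$$

Define

$$
\xi_v=\frac{W_v^+}{\mathbb EW_v^+}-\frac{W_v}{\mathbb EW_v},\qquad \xi=\sum_v\xi_v,\qquad V=\mathbb E\xi^2 .
$$

Theorem 1 of IAPK states that, under A1–A3 and for fixed $U$ and $N$,

$$
\sqrt I\,(\ell^{\rm MC}-\ell^B)\xrightarrow{d}\mathcal N[0,V], \tag{3}
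$$

with $|\ell^B-\ell|\le\epsilon_{\rm A1}Q^2M$ and $V\le Q^{4b}M^2$. Under A4 it gives $V\le Q^{4b}M\{c+\epsilon_{\rm A4}(M-c)\}$.

The *maximal correlation* of two random vectors is the supremum of the correlations between square-integrable functions of them. Let $\rho_{vv'}$ be the maximal correlation of $(W_v,W_v^+)$ and $(W_{v'},W^+_{v'})$, with $\rho_{vv}=1$. Set

$$
K=Q^{2b},\qquad \Lambda=\max_v\sum_{v'}\rho_{vv'}\in[1,M],\qquad \bar\epsilon=\log\Big(1+\tfrac12\epsilon_{\rm A1}(Q^2-1)\Big),
$$

and, when $V>0$,

$$
\beta=\frac{\mathbb E|\xi|^3}{V^{3/2}}+K\sqrt{\frac{\Lambda M}{V}} .
$$

Assumption A4 concerns only pairs of sites. Proposition 2 will show that this is too weak for a uniform central limit theorem, whichever algorithm is used. To bound $\beta$ uniformly, we use a condition on up to four sites.

**Assumption A5.** There are an integer-valued pseudometric on the sites and functions $g$ and $\rho$, with $\rho(0)=1$ and $\sum_{r\ge0}g(r)^3\rho(r)\le D$, such that:

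- every closed ball of radius $r$ contains at most $g(r)$ sites;
- if two sets of sites are at distance $r$ and have at most four elements in total, their collections of weights $(W_v,W_v^+)$ have maximal correlation at most $\rho(r)$.

For example, A5 holds on a lattice when neighborhoods have bounded diameter and maximal correlations decay exponentially.

We write $d_{\rm K}(T)=\sup_z|\mathbb P(T\le z)-\Phi(z)|$, where $\Phi$ is the standard normal distribution function. The letter $C$ denotes absolute constants.

**Theorem 1.** *Suppose A1–A3. The following hold for all $U$, $N$ and $I\ge1$.*

*(i) We have $|\ell^B-\ell|\le\bar\epsilon M$ and $V\le K\Lambda M$, and*

$$
|\mathbb E\ell^{\rm MC}-\ell^B|\le\frac{KM}{I},\qquad \operatorname{Var}\ell^{\rm MC}\le\frac{4K\Lambda M}{I}.
$$

*Under A4, $\Lambda\le c+\epsilon_{\rm A4}(M-c)$, so that $V\le Q^{2b}M\{c+\epsilon_{\rm A4}(M-c)\}$.*

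*(ii) If $V>0$, then*

$$
d_{\rm K}\Big(\sqrt{I/V}\,(\ell^{\rm MC}-\mathbb E\ell^{\rm MC})\Big)\le\frac{C\beta}{\sqrt I}, \tag{4}
$$

$$
d_{\rm K}\Big(\sqrt{I/V}\,(\ell^{\rm MC}-\ell^B)\Big)\le\frac{CKM}{\sqrt{VI}}. \tag{5}
$$

*(iii) If A5 holds and $V\ge\sigma^2M$ with $\sigma>0$, then $\Lambda\le D$ and*

$$
\beta\le\sqrt3+8K^{3/2}D^{1/2}\sigma^{-2}+KD^{1/2}\sigma^{-1}.
$$

*Proof.* See Sec. S1 for the details. Taking independent replicates does not increase the maximal correlation between two sites. Hence $\Lambda$ controls the nonlinear remainders of the logarithms as well as their linear parts. This reduces (i) and (ii) to estimates at a single site. Part (iii) is a fourth cumulant calculation. ∎

Part (i) replaces the factor $Q^{4b}$ of IAPK by $Q^{2b}$, and controls the actual variance as well as the limiting one. Under the conditions of (iii), the bound (4) is uniform in $U$ and $N$, but its centering depends on $I$. With the centering of (3) and $V\asymp M$, the bound (5) requires $I\gg M$. Proposition 1 shows that this requirement cannot be relaxed.

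## 3 The Chebyshev bagged filter (CBF)

We replace each logarithm by a polynomial, which can be estimated without bias. Put

$$
\kappa=Q^b,\qquad q=\frac{\kappa-1}{\kappa+1},\qquad x(W)=\frac{\kappa+\kappa^{-1}-2W}{\kappa-\kappa^{-1}} .
$$

The affine map $x(\cdot)$ takes $[\kappa^{-1},\kappa]$ onto $[-1,1]$, and $1+q^2-2q\,x(W)=4\kappa W/(\kappa+1)^2$. Up to an additive constant that cancels in (2), $\log W$ therefore equals $F(x(W))$, where

$$
F(x)=\log(1+q^2-2qx)=-2\sum_{j\ge1}\frac{q^j}{j}T_j(x). \tag{6}
$$

Here $T_j(\cos\theta)=\cos j\theta$ is the Chebyshev polynomial. Let $P$ be the truncation of (6) after $k$ terms.

For a polynomial $p(x)=\sum_ra_rx^r$ of degree at most $I$, define

$$
\widehat p(x_{1:I})=\sum_ra_r\,\bar e_r(x_{1:I}),\qquad \bar e_r(x_{1:I})=\binom Ir^{-1}\sum_{i_1<\dots<i_r}x_{i_1}\cdots x_{i_r}.
$$

If the $x_i$ are independent with mean $\mu$, then $\mathbb E\widehat p=p(\mu)$.

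> **CBF. Chebyshev bagged filter.**
>
> **input:** as for UBF, together with $Q^b$ and a degree $k\le I$
>
> **algorithm:**
> - compute $W_{v,i}$ and $W^+_{v,i}$ as in UBF
> - set $x_{v,i}=x(W_{v,i})$ and $x^+_{v,i}=x(W^+_{v,i})$
>
> **output:** $\ell^{\rm CB}=\sum_v\big\{\widehat P(x^+_{v,1:I})-\widehat P(x_{v,1:I})\big\}$

CBF needs no additional simulation. The values $\bar e_0,\dots,\bar e_k$ come from the first coefficients of $\prod_i(1+x_iz)$, which take $O(Ik)$ arithmetic operations per site.

### 3.1 CBF theory

**Theorem 2.** *Suppose A2 and A3. The following hold for all $U$ and $N$.*

*(i) If $\kappa\le k\le I$ and $G=\max(0,\,4k^2/I-k/\kappa)$, then*

$$
|\mathbb E\ell^{\rm CB}-\ell^B|\le2Me^{-2k/\kappa},\qquad \operatorname{Var}\ell^{\rm CB}\le144\,e^{2G}\frac{K\Lambda M}{I}.
$$

*(ii) If $I\ge K\max(21,\,2\log M)$ and $k=\lceil\frac\kappa2\log(I\sqrt M/K)\rceil$, then*

$$
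\mathbb E(\ell^{\rm CB}-\ell^B)^2\le145\,\frac{K\Lambda M}{I}, \tag{7}
$$

*and, when $V>0$,*

$$
d_{\rm K}\Big(\sqrt{I/V}\,(\ell^{\rm CB}-\ell^B)\Big)\le\frac{70\beta}{\sqrt I}. \tag{8}
$$

*(iii) Let $0<\delta\le1/e$ and $1\le m\le M/\Lambda$. If $I\ge10^4\,\Psi(\delta,m)$ and $k=\lceil2\kappa\log(1/\delta)\rceil$, then*

$$
\mathbb E(\ell^{\rm CB}-\ell^B)^2\le(\delta M/3)^2 .
$$

*If A1 also holds, then $|\ell^{\rm CB}-\ell|\le(\bar\epsilon+\delta)M$ with probability at least $8/9$.*

*Proof.* The argument is in Sec. S2. Its main step shows that $\widehat T_j$ has standard deviation at most $3jI^{-1/2}e^{4j^2/I}$. For $j\le I/(4\kappa)$, the coefficients $q^j$ absorb the exponential factor, which gives (ii). Part (iii) uses higher degrees when averaging over sites can offset the extra variance. ∎

The limit in (8) has the same centering and variance as (3). Under the conditions of Theorem 1(iii), it holds at rate $I^{-1/2}$ simultaneously for all systems with $UN\le\exp\{I/(2Q^{2b})\}$.

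Both theorems extend to the adapted filters ABF and ABF-IR of IAPK. In their notation, take

$$
W_{v,i}=\frac1J\sum_jw^P_{v,i,j},\qquad W^+_{v,i}=\frac1J\sum_jw^M_{v,i,j}\,w^P_{v,i,j}.
$$

Define $\ell^B$ by the first equality in (2), so that it is the centering constant in Theorem 2 of IAPK. These weights are independent and identically distributed over $i$, and lie in $[Q^{-b},Q^b]$. Our proofs use no other property of the algorithm, except for the bounds involving $\epsilon_{\rm A1}$ and $\epsilon_{\rm A4}$. All the remaining conclusions therefore carry over.

## 4 Examples

Two examples show how far these results can be improved. A *plug-and-play algorithm with budget $I$* knows the data, the measurement density and the neighborhoods. It learns about the dynamics only by drawing from $f_{\boldsymbol X_n|\boldsymbol X_{n-1}}(\cdot\mid\boldsymbol x)$, at most $I$ times for each $n$. It may be randomized and may choose the states $\boldsymbol x$ adaptively. This covers UBF, CBF, ABF, bootstrap and block particle filters, and the ensemble Kalman filter.

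In both examples $X_v\in\{0,1\}$, and the vectors $\boldsymbol X_n$ are independent over time. All the data are zero. Given $X_v=x$, the observation is centered Gaussian with density $Q^{2x-1}$ at zero, so A3 holds.

### 4.1 Independent blocks

Suppose $b$ divides $U$. At each time, split the units into consecutive blocks of size $b$, giving $m=M/b$ blocks in all. The sites of block $j$ share a single Bernoulli$(p_j)$ state, and different blocks are independent. Let $B_v$ consist of the earlier sites in the block of $v$.

Assumptions A1–A4 hold with $\epsilon_{\rm A1}=\epsilon_{\rm A4}=0$ and $c=b$. Assumption A5 holds with $D=b^3$, taking distance $|j-j'|$ between sites in blocks $j$ and $j'$. Moreover,

$$
\ell=\ell^B=\sum_{j=1}^m\varphi(p_j)-M\log Q,\qquad \varphi(p)=\log\{1+(K-1)p\}. \tag{9}
$$

**Proposition 1.** *Fix $Q$ and $b$, and take every $p_j=1/(K+1)$. Then $V=m\tau^2$, where $\tau=(Q^b-Q^{-b})/2$. Along any sequence with $I\to\infty$, the statistic $\sqrt{I/V}(\ell^{\rm MC}-\ell)$ converges in distribution to $\mathcal N[0,1]$ if and only if $UN/I\to0$.*

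*Proof.* The UBF output telescopes within blocks. Thus $\ell^{\rm MC}-\ell=\sum_j\log\bar Z_j$, where the $\bar Z_j$ are independent averages of $I$ copies of

$$
Z=\frac{K+1}{2K}\{1+(K-1)X\},\qquad X\sim\text{Bernoulli}\big(1/(K+1)\big).
$$

This variable has mean one and variance $\tau^2$. The sum $\xi$ telescopes in the same way, so $V=m\tau^2$.

Since $Z$ lies in a fixed compact subset of $(0,\infty)$, Taylor's theorem gives $\mathbb E\log\bar Z_j=-\tau^2/(2I)+O(I^{-3/2})$. The statistic therefore has mean $-(1+o(1))\frac\tau2\sqrt{m/I}$. By Theorem 1(ii)–(iii), it converges to $\mathcal N[0,1]$ after this mean is subtracted. ∎

Hence (3) is not uniform, even for independent units, and the exponent $2b$ in Theorem 1 is optimal. The proof also shows that UBF has bias of order $1/I$ per observation, however large the system. For large $m$, UBF thus needs order $1/\delta$ replicates where CBF needs order $\log(1/\delta)$.

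**Theorem 3.** *There is an absolute constant $\gamma>0$ with the following property. Let $K\ge2$ and $0<\eta\le e^{-32}$. Suppose a plug-and-play algorithm with budget $I$ returns $\hat\ell$ such that $\mathbb P(|\hat\ell-\ell|>\eta m)\le1/8$ for every $(p_j)\in[0,1]^m$. Then $I\ge\gamma\,\Psi(\eta,m)$.*

*Proof.* See Sec. S3. The last term of (1) comes from a two-point comparison. The other two come from pairs of priors on $p_j$ that share many moments but give different means to $\varphi$. ∎

Consider the class of all models satisfying A1–A4 with $\epsilon_{\rm A1}=\epsilon_{\rm A4}=0$ and $c=b$. An error of $\delta M$ corresponds to $\eta=b\delta$, and $\Psi(\delta,m)\le b^2\Psi(b\delta,m)$ when $b\delta\le1/e$. For $K\ge2$ and $b\delta\le e^{-32}$, Theorems 2 and 3 therefore locate the smallest budget $I^*$ that achieves this error with probability $7/8$ throughout the class:

$$
\gamma\,b^{-2}\,\Psi(\delta,UN/b)\ \le\ I^*\ \le\ \big\lceil10^4\,\Psi(\delta,UN/b)\big\rceil. \tag{10}
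$$

The replicate requirement in Theorem 2(ii) is also of the right order. For fixed $Q$ and $b$ and large $m$, any algorithm satisfying (7) meets the hypothesis of Theorem 3 with $\eta=m^{-1/4}$. It must therefore have $I\ge(\gamma/32)\,Q^{2b}\log m$.

### 4.2 A rare common regime

Take $b=1$, $B_v=\emptyset$ and $0<\epsilon_{\rm A1}\le1/2$. Put $p_0=1/(1+Q^2)$ and $p_1=p_0+\epsilon_{\rm A1}/2$. At each time, with probability $\alpha$ the units are independent Bernoulli$(p_1)$, and otherwise they are independent Bernoulli$(p_0)$.

Given any set of other latent states, the probability that $X_v=1$ lies in $[p_0,p_1]$. Hence A1 holds. Two units at the same time have covariance at most $\alpha$, and their marginal probabilities are bounded away from zero and one. Hence A4 holds with $c=1$ and $\epsilon_{\rm A4}=O(\alpha)$, for fixed $Q$.

**Proposition 2.** *(i) Suppose an algorithm makes at most $\frac12e^{\bar\epsilon U/4}$ simulator calls in total. Then $\mathbb P(|\hat\ell-\ell|\ge\bar\epsilon M/8)\ge1/4$ for either $\alpha=0$ or $\alpha=e^{-\bar\epsilon U/4}$.*

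*(ii) Let $N=1$ and $U\to\infty$. For both $\alpha=0$ and $\alpha=1/U$, we have $\Lambda=O(1)$ and $V\asymp U$. No algorithm with budget $I=o(U)$ is asymptotically normal with variance $V/I$ in both models, whatever deterministic centerings are used.*

*Proof.* A call to the model with parameter $\alpha$ can be coupled to a call with parameter $0$ so that they differ with probability at most $\alpha$. After $t$ calls, the two output laws are within total variation distance $t\alpha$.

The ratio of the mean measurement weights in the two regimes is

$$
\omega=\frac{1+(Q^2-1)p_1}{1+(Q^2-1)p_0}\ge1+\tfrac14\epsilon_{\rm A1}(Q^2-1)\ge e^{\bar\epsilon/2}.
$$

In (i), the two log likelihoods differ by at least $N\log(\alpha\omega^U)\ge\bar\epsilon M/4$. The two events $\{|\hat\ell-\ell|<\bar\epsilon M/8\}$ are therefore disjoint. The output laws are within distance $1/2$, so the two success probabilities sum to at most $3/2$.

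In (ii), Theorem 1(i) bounds $\Lambda$. For $\alpha=0$ we have $V=U\sigma_0^2$, with $\sigma_0^2>0$ constant. For $\alpha=1/U$, conditioning on the regime gives $V/U\to\sigma_0^2+(\omega-1)^2$. The output laws are within distance $I/U\to0$. On the scale $\sqrt{U/I}$, they cannot have normal limits with different variances. ∎

Part (i) shows that the worst-case bias $\bar\epsilon UN$ cannot be reduced by more than a constant factor at subexponential cost. Part (ii) shows that some condition beyond A1–A4 is needed for a uniform Gaussian limit with variance $V$.

## 5 Discussion

The failure of uniformity for UBF in Sec. 4.1 comes from its last step, which takes logarithms of averages. Changing only that step reduces the number of replicates needed for the Gaussian limit from order $UN$ to order $\log(UN)$. On the class in (10), resampling and adaptation cannot give a further worst-case gain of more than order $b^2$. They may still help on models with additional structure.

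The middle term of (1) has the same form as the sample complexity of support size estimation (Wu and Yang, 2019). The change of regime between the first two terms parallels the one found for binomial populations by Tian et al. (2017) and Vinayak et al. (2019).

Several questions remain. The two sides of (10) differ by a factor of order $b^2$, although both are exponential in $b$. We have not proved a matching lower bound for general $\Lambda$. For the adapted filters, we have not deduced a bound on $\Lambda$ from the mixing assumptions of IAPK. Finally, our constants are not optimized and our operation count assumes exact arithmetic, so the practical performance of CBF remains to be studied.

---

# Supplement

## S1 UBF convergence: Proof of Theorem 1

Let $R$ be a symmetric function of the $I$ replicates, and let $R'$ be its value when the first replicate is replaced by an independent copy. We use the seminorm

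$$
\|R\|_*^2=\tfrac I2\,\mathbb E(R-R')^2 .
$$

The Efron–Stein inequality states that $\operatorname{Var}R\le\|R\|_*^2$. A bar over a random variable denotes its average over the replicates. The three lemmas used below follow the main argument.

*Proof of (i).* Given $Y_{B_v}$ and $X_{A_v\setminus B_v}$, the state $X_v$ is independent of $Y_{A_v\setminus B_v}$. As in IAPK, averaging A1 over the law of $X_{A_v\setminus B_v}$ given $Y_{A_v}=y^*_{A_v}$ yields

$$
\big|\mathbb E[h(X_v)\mid y^*_{A_v}]-\mathbb E[h(X_v)\mid y^*_{B_v}]\big|\le\epsilon_{\rm A1}\sup|h| .
$$

Take $h(x)=f_{Y_v|X_v}(y_v^*\mid x)-(Q+Q^{-1})/2$. The two predictive densities of $y_v^*$ then differ by at most $\epsilon_{\rm A1}(Q-Q^{-1})/2$. Both are at least $Q^{-1}$, so their logarithms differ by at most $\bar\epsilon$. Summing over $v$ gives $|\ell^B-\ell|\le\bar\epsilon M$.

The normalized weights $Z_v=W_v/\mathbb EW_v$ and $Z_v^+=W_v^+/\mathbb EW_v^+$ satisfy the hypothesis of Lemma S3, and

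$$
\ell^{\rm MC}-\ell^B=\sum_v(\log\bar Z_v^+-\log\bar Z_v).
$$

By that lemma, each summand has mean in $[-K/I,K/I]$ and variance at most $4K/I$. Also $\operatorname{Var}\xi_v\le K$. The bias bound follows by summation, and the two variance bounds follow from Lemma S1.

Suppose A4 holds and $v'\notin C_v$. For centered functions $h_1$ of $X_{B_v^+}$ and $h_2$ of $X_{B^+_{v'}}$, the density bound gives $|\mathbb Eh_1h_2|\le\epsilon_{\rm A4}\,\mathbb E|h_1|\,\mathbb E|h_2|$. Thus $\rho_{vv'}\le\min(1,\epsilon_{\rm A4})$, which gives the bound on $\Lambda$.

*Proof of (ii).* By (i), $\beta\ge\sqrt K$, so (4) is trivial for $I<2K$. Suppose $I\ge2K$ and put $\psi(z)=\log z-z+1$. Then

$$
\ell^{\rm MC}-\mathbb E\ell^{\rm MC}=\bar\xi+R-\mathbb ER,\qquad R=\sum_v\{\psi(\bar Z_v^+)-\psi(\bar Z_v)\}.
$$

Lemmas S1 and S3 give $\|R\|_*\le CK\sqrt{\Lambda M}/I$. Lemma S2, applied to $R-\mathbb ER$, proves (4).

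Since $|\xi_v|\le K$ and $\Lambda\le M$, we have $\beta\le2KM/\sqrt V$. Changing the centering to $\ell^B$ shifts the normalized statistic by at most $KM/\sqrt{VI}$. As $\Phi$ is 1-Lipschitz, (5) follows.

*Proof of (iii).* First, $\Lambda\le\sum_rg(r)\rho(r)\le D$.

Given sites $v_1,\dots,v_4$, possibly repeated, let $r$ be the length of the longest edge in a minimum spanning tree on the four labels. Removing this edge splits the labels into two groups at distance $r$. There are 16 labeled trees on four vertices, so at most $16Mg(r)^3$ quadruples have a given value of $r$.

We next bound the joint cumulant of $\xi_{v_1},\dots,\xi_{v_4}$, using $|\xi_v|\le K$ and $\mathbb E\xi_v^2\le K$. The cumulant equals the covariance of the products over the two groups, minus at most three products of two covariances. The first term has modulus at most $\rho(r)K^3$. Each other term contains a covariance across the split, and so has modulus at most $\rho(r)K^2$. Summing over quadruples gives

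$$
\mathbb E\xi^4\le3V^2+64K^3DM .
$$

The claim follows from $\mathbb E|\xi|^3\le(V\,\mathbb E\xi^4)^{1/2}$. ∎

**Lemma S1.** *For each $v$, let $R_v$ be a square-integrable function of the pairs $(W_{v,i},W_{v,i}^+)$ from finitely many independent replicates. Then $\operatorname{Var}\sum_vR_v\le\Lambda\sum_v\operatorname{Var}R_v$. For symmetric functions of $I$ replicates, also $\|\sum_vR_v\|_*^2\le\Lambda\sum_v\|R_v\|_*^2$.*

*Proof.* Witsenhausen (1975) proved that, for independent pairs $(S_i,S_i')$, the maximal correlation of $(S_i)_i$ and $(S_i')_i$ equals the largest maximal correlation of a single pair. Hence

$$
|\operatorname{Cov}(R_v,R_{v'})|\le\tfrac12\rho_{vv'}(\operatorname{Var}R_v+\operatorname{Var}R_{v'}).
$$

Summing gives the first claim. The second follows by applying the first to the centered variables $R_v-R_v'$. ∎

**Lemma S2.** *If $V>0$ and $R$ is a square-integrable symmetric function of the replicates, then*

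$$
d_{\rm K}\Big(\sqrt{I/V}(\bar\xi+R)\Big)\le\frac{6.1\,\mathbb E|\xi|^3}{V^{3/2}\sqrt I}+\sqrt{I/V}\,\big(|\mathbb ER|+2\|R\|_*\big).
$$

*Proof.* We use Theorem 2.1 of Chen and Shao (2007) in the following form. Let $g_i$ be a centered function of the $i$th of a collection of independent variables, with $\sum_i\mathbb Eg_i^2=1$, and put $S=\sum_ig_i$. Let $\Delta$ be a function of all the variables, and $\Delta_i$ a function of all but the $i$th. Then

$$
d_{\rm K}(S+\Delta)\le6.1\sum_i\mathbb E|g_i|^3+\mathbb E|S\Delta|+\sum_i\mathbb E|g_i(\Delta-\Delta_i)| .
$$

Let $g_i$ be the value of $\xi/\sqrt{IV}$ on replicate $i$, and let $\Delta=\sqrt{I/V}R$. Let $\Delta_i$ be the conditional expectation of $\Delta$ given all replicates except the $i$th. Then $\mathbb E(\Delta-\Delta_i)^2=\|\Delta\|_*^2/I$. By Cauchy–Schwarz, the last sum is at most $\|\Delta\|_*$. By Cauchy–Schwarz and Efron–Stein, $\mathbb E|S\Delta|\le|\mathbb E\Delta|+\|\Delta\|_*$. ∎

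**Lemma S3.** *Let $Z_1,\dots,Z_I$ be independent and identically distributed, with mean one and values in $[a,aK]$ for some $a>0$. Then*

$$
\operatorname{Var}Z_1\le K/4,\qquad -K/I\le\mathbb E\log\bar Z\le0,\qquad \mathbb E\log^2\bar Z\le K/I .
$$

*If $I\ge2K$, then also $\|\psi(\bar Z)\|_*\le CK/I$.*

*Proof.* We have $a\le1$ and $\operatorname{Var}Z_1\le(aK-1)(1-a)\le K/4$.

Exchangeability gives $\mathbb E[Z_1/\bar Z]=1$, and independence gives $\mathbb E[Z_1'/\bar Z]=\mathbb E[1/\bar Z]$. Symmetrizing in $(Z_1,Z_1')$,

$$
\mathbb E\frac1{\bar Z}-1=\mathbb E\frac{Z_1'-Z_1}{\bar Z}=\frac1I\,\mathbb E\frac{(Z_1-Z_1')_+^2}{\bar Z\,\bar Z'}\le\frac1I\,\mathbb E\Big[\frac{Z_1}{\bar Z}\cdot\frac{aK}{a}\Big]=\frac KI .
$$

The two bounds on $\log\bar Z$ follow from $1-1/z\le\log z\le z-1$ and $\log^2z\le z+1/z-2$.

Now let $I\ge2K$, and let $S$ be the average of $Z_2,\dots,Z_I$. Since $I-1\ge K$, the multiplicative Chernoff bound gives $\mathbb P(S\le1/2)\le e^{-(I-1)/(8aK)}\le e^{-1/(8a)}$. Consequently,

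$$
\mathbb ES^{-4}\le16+a^{-4}e^{-1/(8a)}\le C .
$$

Expanding the fourth power gives

$$
\mathbb E(S-1)^4\le\frac{3K^2}{(I-1)^2}+\frac{K^3}{(I-1)^3}\le\frac{16K^2}{I^2}.
$$

Every $z$ between $\bar Z$ and $\bar Z'$ satisfies $z\ge S/2$ and $|z-1|\le|S-1|+K/I$. Since $\psi'(z)=(1-z)/z$,

$$
|\psi(\bar Z)-\psi(\bar Z')|\le\frac{|Z_1-Z_1'|}{I}\cdot\frac{2(|S-1|+K/I)}{S}.
$$

The two factors are independent. The first has second moment at most $K/(2I^2)$. By Cauchy–Schwarz, the second has second moment at most $CK/I$. Hence $\|\psi(\bar Z)\|_*^2\le CK^2/I^2$. ∎

## S2 CBF convergence: Proof of Theorem 2

Let $x_1,\dots,x_I$ be independent and identically distributed in $[-1,1]$, with mean $\mu$. Put $s^2=1-\mu^2\ge\operatorname{Var}x_1$. We repeatedly use

$$
q\le e^{-2/\kappa},\qquad \frac{2q}{1-q}=\kappa-1,\qquad \sum_{j\ge1}e^{-j/\kappa}\le\kappa,\qquad \sum_{j\ge1}je^{-j/\kappa}\le\kappa^2=K.
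$$

By the definition of $G$,

$$
q^je^{4j^2/I}\le e^{G-j/\kappa}\qquad(1\le j\le k). \tag{S1}
$$

*Proof of (i).* Since $k\ge\kappa$, on $[-1,1]$ we have

$$
|P-F|\le\frac{(\kappa-1)q^k}{k+1}\le e^{-2k/\kappa}.
$$

The output consists of $2M$ terms, each unbiased for a value of $P$. This gives the bias bound.

By Lemma S4 below, (S1) and Minkowski's inequality,

$$
(\operatorname{Var}\widehat P)^{1/2}\le\frac6{\sqrt I}\sum_{j\le k}q^je^{4j^2/I}\le\frac{6\kappa e^G}{\sqrt I}.
$$

Each site contributes a difference of two such terms, so Lemma S1 gives the variance bound.

*Proof of (ii).* Put $t=I/K\ge21$. Then $k\ge\kappa$. Since $\log M\le t/2$ and $2\log t+4\le t/2$,

$$
4\kappa k\le K(2\log t+\log M+4)\le I .
$$

Thus $k\le I$ and $G=0$. Also $q^k\le e^{-2k/\kappa}\le K/(I\sqrt M)$, so the bias is at most $2K\sqrt M/I$. Together with (i), this proves (7).

For a polynomial $p$, write $\widetilde p=\widehat p-p(\mu)-p'(\mu)(\bar x-\mu)$. Lemma S4 and (S1) give

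$$
\|\widetilde P\|_*\le\frac{16}{I}\sum_{j\ge1}je^{-j/\kappa}\le\frac{16K}{I}.
$$

Since $s|T_j'(\mu)|\le j$, we have $s|P'(\mu)-F'(\mu)|\le2\sum_{j>k}q^j\le\kappa q^k$. As $\|\bar x\|_*\le s/\sqrt I$ and $\kappa\le\sqrt I$, it follows that

$$
\|\widehat P-F'(\mu)(\bar x-\mu)\|_*\le17K/I .
$$

If $x_i=x(W_i)$, then $F'(\mu)(\bar x-\mu)=\bar W/\mathbb EW-1$. These linear terms therefore sum over the sites to $\bar\xi$. By Lemma S1, the remainder $R=\ell^{\rm CB}-\ell^B-\bar\xi$ satisfies

$$
\|R\|_*\le34K\sqrt{\Lambda M}/I,\qquad |\mathbb ER|\le2K\sqrt M/I .
$$

Lemma S2 now gives (8).

*Proof of (iii).* Put $\lambda=\log(1/\delta)\ge1$ and $\chi=1+\log m$. The first term of (1) ensures that $\kappa\le k\le3\kappa\lambda\le I$. By (i), the bias per site is at most $2\delta^4\le\delta/10$. The standard deviation of $\ell^{\rm CB}/M$ is at most $12e^G\sqrt{K/(mI)}$. We bound this in two cases.

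Suppose $\lambda\ge\chi/4$. The second term of (1) gives $I\ge2500K\lambda\ge4\kappa k$, so $G=0$. The third term then bounds the standard deviation by $0.12\,\delta$.

Suppose $\lambda<\chi/4$. The second term gives $G\le36K\lambda^2/I\le\chi/8$ and $K/I\le10^{-4}\chi$. Since $1/m=e^{1-\chi}$ and $\sqrt{e\chi}\,e^{-\chi/8}\le2$, the standard deviation is at most

$$
0.12\sqrt{e\chi}\,e^{-3\chi/8}\le0.24\,e^{-\chi/4}\le0.24\,\delta .
$$

In both cases the mean squared error is at most $(0.1^2+0.24^2)\delta^2M^2\le(\delta M/3)^2$. Markov's inequality and Theorem 1(i) give the final assertion. ∎

The following lemma is related to Lemma 4.4 of Vinayak et al. (2019), which bounds $|\widehat T_j|$ on binary inputs by $(I+1)e^{j^2/I}$. We need a prefactor that decreases with $I$, and a separate bound on the nonlinear part.

**Lemma S4.** *For $1\le j\le I$,*

$$
(\operatorname{Var}\widehat T_j)^{1/2}\le\frac{3j}{\sqrt I}\,e^{4j^2/I},\qquad \|\widetilde T_j\|_*\le\frac{8j^2}{I}\,e^{4j^2/I}.
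$$

*Proof.* We may assume $s>0$, since otherwise the $x_i$ are constant. Let $\zeta_r=\bar e_r(x_1-\mu,\dots,x_I-\mu)$. A symmetric function that is affine in each coordinate is determined by its values on the diagonal. Hence

$$
\widehat T_j=\sum_{r=0}^j\frac{T_j^{(r)}(\mu)}{r!}\,\zeta_r . \tag{S2}
$$

The $\zeta_r$ are orthogonal both in $L^2$ and for the bilinear form associated with $\|\cdot\|_*$. For $r\ge1$,

$$
\mathbb E\zeta_r^2\le s^{2r}\binom Ir^{-1}\le s^{2r}(r/I)^r,\qquad \|\zeta_r\|_*^2=r\,\mathbb E\zeta_r^2 .
$$

Write a complex number as $z=\cos(\theta+\mathrm it)$, with $\theta$ real and $t\ge0$. Then $|T_j(z)|\le e^{jt}$, and

$$
|z-\mu|^2=(\cos\theta-\mu\cosh t)^2+s^2\sinh^2t\ge s^2t^2 .
$$

Thus $|T_j(z)|\le e^{j|z-\mu|/s}$. Cauchy's estimate on the circle $|z-\mu|=rs/j$ gives

$$
s^r\,|T_j^{(r)}(\mu)|/r!\le(ej/r)^r .
$$

Put $y=8j^2/I$. For $r\ge1$, the $r$th term of (S2) has second moment at most $(y/r)^r\le y^r/r!$. Therefore

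$$
\operatorname{Var}\widehat T_j\le\sum_{r\ge1}\frac{y^r}{r!}\le ye^y,\qquad \|\widetilde T_j\|_*^2\le\sum_{r\ge2}\frac{y^r}{(r-1)!}\le y^2e^y .
$$

Taking square roots completes the proof. ∎

## S3 A lower bound for plug-and-play algorithms: Proof of Theorem 3

In the block model, the law of a simulator draw does not depend on the input state. We may therefore give the algorithm $I$ independent Bernoulli$(p_j)$ draws for each block in advance.

*Step 1: reduction to testing.* Let $\nu_+$ and $\nu_-$ be laws on $[0,1]$ such that

$$
|\nu_+(\varphi)-\nu_-(\varphi)|>4\eta,\qquad \operatorname{Var}_{\nu_\pm}\varphi\le m\eta^2/8, \tag{S3}
$$

where $\nu(\varphi)=\int\varphi\,d\nu$. Draw the $p_j$ independently from $\nu_\pm$. By (9), Chebyshev's inequality and the assumed accuracy, $\hat\ell+M\log Q$ lies within $2\eta m$ of $m\,\nu_\pm(\varphi)$ with probability at least $3/4$. The two intervals are disjoint. The two joint laws of the draws must therefore be at total variation distance at least $1/2$.

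*Step 2: the third term of $\Psi$.* Take point masses at $1/K$ and $(1+20\eta)/K$. Since $K\ge2$, we have $\varphi'\ge K/4$ on $[0,2/K]$, so (S3) holds. The Kullback–Leibler divergence for one draw is at most the chi-square divergence, which is at most $800\eta^2/K$. Pinsker's inequality and Step 1 give

$$
I\ge\frac{K}{1600\,m\eta^2}. \tag{S4}
$$

*Step 3: priors with matching moments.* Put $\lambda=\log(1/\eta)\ge32$. In this step and the next, assume $\eta\ge m^{-1/4}$, so that $m\ge e^{128}$. Choose a real number $H$ and an integer $k$ with

$$
\sqrt2\le H\le\sqrt K,\qquad H\le k\le\lambda H/8 . \tag{S5}
$$

Set $\bar p=(H^2-1)/(K-1)\le H^2/K$. Let $\nu_\pm$ be the law of $p=\bar p\sin^2(\theta/2)$, where $\theta\in[-\pi,\pi]$ has density

$$
\frac{1\pm\cos2k\theta}{2\pi}\cdot\frac{\sin^2(k\theta/2)}{k\sin^2(\theta/2)}.
$$

The second factor is the Fejér kernel, whose Fourier coefficients are $(1-|j|/k)_+$. Both densities therefore integrate to one, and for $j\ge0$,

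$$
\mathbb E_+\cos j\theta-\mathbb E_-\cos j\theta=\big(1-|j-2k|/k\big)_+ . \tag{S6}
$$

The right side vanishes unless $k<j<3k$, and its sum over $j$ is $k$. In particular, $\nu_+$ and $\nu_-$ have the same first $k$ moments.

Put $q_H=(H-1)/(H+1)$, which is at least $e^{-2.5/H}$ for $H\ge\sqrt2$. By (6),

$$
\varphi(p)=\log\{1+(H^2-1)\sin^2(\theta/2)\}=\text{constant}-2\sum_{j\ge1}\frac{q_H^j}{j}\cos j\theta .
$$

Hence (S5) and (S6) give

$$
|\nu_+(\varphi)-\nu_-(\varphi)|\ge\tfrac23q_H^{3k}\ge\tfrac23e^{-15\lambda/16}\ge\tfrac23e^2\eta>4\eta .
$$

Both densities are at most $\pi/(k\theta^2)$, and $0\le\varphi(p)\le\log(1+H^2\theta^2/4)$. Thus

$$
\nu_\pm(\varphi^2)\le\frac{\pi H}{2k}\int_{-\infty}^\infty\frac{\log^2(1+t^2)}{t^2}\,dt=4\pi^2(\log2)\,\frac Hk<28 .
$$

Since $m\eta^2\ge\sqrt m\ge e^{64}$, condition (S3) holds.

For any event determined by the $I$ draws from one block, let $h(p)$ be its probability. This is a polynomial of degree at most $I$, so $\nu_+(h)=\nu_-(h)$ if $I\le k$.

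In general, $h^{(k+1)}$ is a sum of at most $I^{k+1}$ expected mixed differences of order $k+1$ of an indicator. Each has modulus at most $2^k$. Expanding $h$ at zero and using the matching moments gives

$$
|\nu_+(h)-\nu_-(h)|\le\frac{(2I\bar p)^{k+1}}{(k+1)!}\le\Big(\frac{2eIH^2}{K(k+1)}\Big)^{k+1}.
$$

Total variation is subadditive over the $m$ independent blocks. Step 1 therefore implies that, whenever (S5) holds,

$$
I>k\qquad\text{and}\qquad\Big(\frac{2eIH^2}{K(k+1)}\Big)^{k+1}\ge\frac1{2m}. \tag{S7}
$$

*Step 4: the first two terms of $\Psi$.* Take $H=\sqrt K$ and $k=\lfloor\lambda\sqrt K/8\rfloor$. Then (S5) holds, and (S7) gives

$$
I>\lambda\sqrt K/8 . \tag{S8}
$$

Next take $k=\lceil\log m\rceil$ and $H=8k/\lambda$, so that $32\le H\le k$. If $H\le\sqrt K$, then (S5) holds. Since $2m\le e^{k+1}$, (S7) gives

$$
I\ge\frac{K\lambda^2}{128e^2k}\ge\frac{K\lambda^2}{128e^2(1+\log m)}. \tag{S9}
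$$

If $H>\sqrt K$, then $K\lambda^2/k<8\lambda\sqrt K<64I$ by (S8), so (S9) holds again. Together, (S4), (S8) and (S9) prove the theorem for $\eta\ge m^{-1/4}$.

*Step 5: smaller errors.* Suppose $\eta<m^{-1/4}$. Put $\chi=1+\log m$ and $y=1/(m\eta^2)$. Since $2\lambda=\log m+\log y\le\chi+\sqrt y$, we have

$$
\Psi(\eta,m)\le3K(\chi+y).
$$

By (S4), $Ky\le1600I$, so it remains to show $K\chi\le CI$.

If $m\ge e^{128}$, the algorithm also meets the hypothesis with $m^{-1/4}$ in place of $\eta$. Then (S9), with $\lambda=\frac14\log m$, gives $K\chi\le CI$. If $m<e^{128}$, then $\chi\le129$ and $y\ge e^{-128}$, so $K\chi\le CI$ follows from (S4). ∎
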